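# DECOMPOSITIONS RELATIVE TO SEVERAL CONVEX SETS

Claude

*Autonomous unpublished manuscript*

1\. Nashed [**9**] showed that an element $u$ of a Hilbert space is, in exactly one way, the sum of an element $x$ and the point closest to $x$ in a given closed convex set. He also observed that the decomposition persists in strictly convex reflexive spaces. This note shows how much of that generality is left when one set is replaced by several, that is, for the equation

$$x+P_1x+\cdots+P_kx=u, \tag{1}$$

where $P_i$ is the closest-point map on a closed convex set $C_i$.

We prove that if, for some $k\ge2$, equation (1) never has two solutions in a real strictly convex Banach space of dimension at least three, then that space is isomorphic to a Hilbert space. Its Banach–Mazur distance from Hilbert space is at most $1+A/\sqrt k$, with $A$ an absolute constant, and we construct spaces which show that the order $1/\sqrt k$ is best possible. We also construct two bounded closed convex sets in $L_p(0,1)$, $1<p<\infty$, $p\ne2$, for which (1) with $u=0$ has no solution. In $\ell_p$, $1<p<\infty$, a solution always exists.

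2\. All spaces are real and all convex sets are nonempty. The letter $X$ stands for a strictly convex Banach space, and $H$ for a Hilbert space with norm $|\cdot|$. The closest-point map on a closed convex set in $X$ is well defined if the set is finite dimensional or if $X$ is reflexive. We write $d(X)$ for the infimum of the numbers $d$ such that some inner product norm satisfies $|x|\le\|x\|\le d|x|$ on $X$.

We say that $X$ has *property* $U_k$ if (1) has at most one solution for every $u$ whenever $C_1,\dots,C_k$ are straight lines. The lines need not be distinct or pass through the origin. Property $U_1$ always holds. Indeed, if $x+Px=u$, then $u/2$ is the midpoint of $x$ and $Px$, so $Px=P(u/2)$. This gives the formula $x=u-P(u/2)$ of [**9**, Remark 3].

The earlier results closest to ours deduce Euclidean structure from bounds on individual projections. In dimension at least three, Kakutani [**5**] does so from linear projections of norm one, and Phelps [**10**] from nonexpansive closest-point maps. See [**2**] and [**4**] for stable and local versions of the underlying characterization of ellipsoids. Theorems of Lindenstrauss [**7**] and of Lindenstrauss and Tzafriri [**8**] together imply that a reflexive space admitting a Lipschitz retraction onto each closed subspace is isomorphic to a Hilbert space. Property $U_k$ assumes no estimate and concerns only lines. We use none of these results, and we know of no earlier treatment of (1) for $k\ge2$ outside Hilbert space.

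The positive results in Hilbert space rest on the following theorem of Zarantonello [**11**]. The form with variable steps is the case of constant moduli in [**9**, Theorem 2].

THEOREM 1. *Let $G:H\to H$ satisfy $|Gx-Gy|\le M|x-y|$ and $\langle Gx-Gy,x-y\rangle\ge m|x-y|^2$ for all $x,y$, where $m>0$. Then $G$ is a bijection with Lipschitz inverse. If $0<a\le\alpha_n\le b<2m/M^2$, the sequence $x_{n+1}=x_n-\alpha_n(Gx_n-u)$ converges to $G^{-1}u$ from every starting point.*

Closest-point maps in $H$ are monotone and nonexpansive, so Theorem 1 solves (1) uniquely for every $k$. We first show that the norm can be moved a distance of order $1/\sqrt k$ without losing this conclusion.

THEOREM 2. *Let $k\ge2$ and $\dim H\ge2$. There is an equivalent strictly convex norm on $H$ such that the resulting space $X$ satisfies*

$$d(X)\ge1+\frac1{27\sqrt k}$$

*and has the following property. For all closed convex sets $C_1,\dots,C_k$ and all $u$, equation (1) has exactly one solution. This solution is a Lipschitz function of $u$, and it is the limit of*

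$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n(u-P_1x_n-\cdots-P_kx_n) \tag{2}$$

*for every $x_0$, provided that $0<a\le\alpha_n\le b<2/\bigl(7(1+6k)^2\bigr)$.*

PROOF. Let $e_1,e_2$ be orthonormal and write $\xi_j=\langle x,e_j\rangle$. Put $\gamma=k^{-1/2}$, $\varepsilon=\gamma/3$, and

$$\|x\|^2=|x|^2+\varepsilon N(x)^2,\qquad N(x)=(\xi_1^4+\xi_2^4)^{1/4}.$$

This is an equivalent strictly convex norm. We have $\|e_j\|^2=1+\varepsilon$ and $\|e_1\pm e_2\|^2=2+\sqrt2\,\varepsilon$. The parallelogram law therefore gives

$$d(X)^2\ge\frac{1+\varepsilon}{1+\varepsilon/\sqrt2}\ge1+\frac\varepsilon4\ge\Bigl(1+\frac\varepsilon9\Bigr)^2,$$

which is the asserted bound.

The convex function $N^2/2$ is continuously differentiable. Where $N\ne0$, its Hessian in the variables $\xi_1,\xi_2$ has the entries $3\delta_{ij}\xi_i^2N^{-2}-2\xi_i^3\xi_j^3N^{-6}$, so it lies between $0$ and $3I$. Hence the gradient $J$ of $\|\cdot\|^2/2$ differs from the identity by a map with Lipschitz constant at most $\gamma$ for $|\cdot|$.

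Let $P$ be the closest-point map of $X$ on a closed convex set $C$. Then $\langle J(x-Px),c-Px\rangle\le0$ for $c\in C$. Given $x$ and $x'$, put $h=x-x'$ and $v=Px-Px'$. Adding the inequalities for $x$ and $x'$, we obtain $\langle h-v,v\rangle\ge-\gamma|h-v|\,|v|$, and so

$$\langle h,v\rangle\ge(1-\gamma)|v|^2-\gamma|h|\,|v|.$$

Since $\gamma\le1/\sqrt2$, it follows that

$$|v|\le\frac{1+\gamma}{1-\gamma}|h|\le6|h|,\qquad \langle h,v\rangle\ge-\frac{\gamma^2}{4(1-\gamma)}|h|^2\ge-\frac6{7k}|h|^2.$$

Theorem 1 now applies to $G=I+P_1+\cdots+P_k$, with $m=1/7$ and $M=1+6k$.

3\. **A rigidity theorem.** We write $z\perp e$ if $\|z+te\|\ge\|z\|$ for all real $t$. For $v\ne0$, let $\pi_v(x)$ be the number $t$ which minimizes $\|x-tv\|$. It is unique and satisfies $|\pi_v(x)|\le2\|x\|/\|v\|$, so it is jointly continuous in $v$ and $x$. Moreover,

$$\pi_v(sx+tv)=s\pi_v(x)+t\qquad(s,t\in\mathbb R),$$

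and, by convexity of the norm,

$$\|x-tv\|<\|x\|\quad\text{implies}\quad t\,\pi_v(x)>0. \tag{3}$$

The set

$$\Gamma(v)=\{r\in X:\ \pi_v(x+r)\ge\pi_v(x)\text{ for all }x\in X\}$$

is a convex cone containing $v$. We call a pair $(v,r)$, $v\neq 0$, *stable* if $r'\in\Gamma(v')$ for all $(v',r')$ in some neighborhood of $(v,r)$ in $X\times X$.

It is convenient to allow weights. Fix $\lambda,\mu>0$ and consider the condition

$$I+\lambda P_1+\mu P_2\ \text{ is one-to-one for every pair of lines }C_1,C_2\subset X. \tag{4}$$

Define $\theta\in(0,1)$, $\eta>0$, $\delta\in(0,\pi/2)$ and $D>1$ by

$$\theta=\frac{1+\lambda+\mu}{(1+\lambda)(1+\mu)},\qquad \eta=\frac{1-\theta}6,\qquad \sin\delta=\frac{2\sqrt\theta}{1+\theta},\qquad D=\frac{e^{(\pi/2-\delta)\tan\delta}}{\cos\delta}.$$

We shall show that (4) forces the cones $\Gamma(v)$ to be large. This fixes the signs of certain second differences of the unit sphere, and from those differences we obtain an inner product. No smoothness of the norm is assumed.

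LEMMA 1. *Assume (4).*

(a) *If $z\perp e$ and $z+e\ne0$, then $z+\theta e\in\Gamma(z+e)$.*

(b) *If $v\ne0$ and $\|r-v\|\le\eta\|v\|$, then $r\in\Gamma(v)$.*

(c) *If $z,e\ne0$, $z\perp e$ and $\kappa>0$, then the pair $\bigl(z+e,\ z+\theta e+\kappa(z+e)\bigr)$ is stable.*

PROOF. (a) We may suppose $z,e\ne0$, so that they are linearly independent. Put $v=z+e$ and $r=z+\theta e$. Since

$$\|r-\theta v\|=(1-\theta)\|z\|<\|z\|\le\|r\|,$$

(3) gives $\pi_v(r)>0$. Suppose that $r\notin\Gamma(v)$. The continuous function $y\mapsto\pi_v(y+r)-\pi_v(y)$ then takes both signs, and so it vanishes at some $y$. Let

$$C_1=(1+\lambda)y+\mathbb Rv,\qquad C_2=\mathbb Re,\qquad h=v-(1+\lambda)r=-\lambda z-\frac\lambda{1+\mu}e.$$

We have $P_1x=(1+\lambda)y+\pi_v\bigl(x-(1+\lambda)y\bigr)v$. Hence

$$P_1h-P_10=\bigl(1-(1+\lambda)[\pi_v(y+r)-\pi_v(y)]\bigr)v=v.$$

Since $z\perp e$, we also have $P_2h-P_20=-\lambda e/(1+\mu)$. But

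$$h+\lambda v-\frac{\lambda\mu}{1+\mu}e=0.$$

Thus the map in (4) takes the same value at $0$ and at $h\ne0$, a contradiction.

(b) For $a\ne0$, apply (a) with $e=\pi_a(v)a$ and $z=v-e$. This gives

$$v-(1-\theta)\pi_a(v)a\in\Gamma(v). \tag{5}$$

We may suppose $\|v\|=1$. Let $\|q\|=1$, $a=v-q/3$ and $t=\pi_a(v)$. Then $t>0$ by (3). Also $\|v-ta\|\le1/3$ and $\|a\|\le4/3$, so $t\ge1/2$. Adding $(1-\theta)tv$ to the vector in (5), we find that $v+(1-\theta)tq/3\in\Gamma(v)$. Since $(1-\theta)t/3\ge\eta$, the assertion follows by convexity.

(c) Keep the notation of (a). Given $(v',r')$, define $v''$ by

$$r'=\bigl[v'-(1-\theta)\pi_e(v')e\bigr]+\kappa v''.$$

The bracket belongs to $\Gamma(v')$ by (5). As $(v',r')\to(v,r+\kappa v)$, we have $\pi_e(v')\to1$ and hence $v''\to v$. By (b), $v''\in\Gamma(v')$ when $(v',r')$ is close enough to $(v,r+\kappa v)$, and then $r'\in\Gamma(v')$.

For smooth norms, the connection between closest-point maps and second derivatives goes back to Holmes and Kripke [**3**]. The next lemma uses second differences instead. Its second step is akin to the regularity of $\delta$-monotone maps studied by Kovalev [**6**].

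LEMMA 2. *Assume (4). Let $Y$ be a proper subspace of $X$ with $2\le\dim Y<\infty$. There is an inner product $B$ on $Y$ such that*

$$|B(z,e)|\le\sin\delta\,\sqrt{B(z,z)B(e,e)}\qquad\text{whenever }z,e\in Y,\ z\perp e. \tag{6}$$

PROOF. Subtracting from a point outside $Y$ its closest point in $Y$ and normalizing, we get a unit vector $w$ with $w\perp y$ for all $y\in Y$. For $y\in Y$ with $\|y\|<1$, there is exactly one number $\varphi(y)<1$ such that

$$S(y)=y+(1-\varphi(y))w$$

has norm one. The function $\varphi$ is convex and $\varphi(0)=0$. By strict convexity, $\varphi(y)>0$ for $y\ne0$. Let $L$ be a Lipschitz constant for $\varphi$ on $\|y\|\le1/2$.

For $v,r\in Y$ with $v\ne0$, and for $s,t>0$, put

$$\Delta=\varphi(y+sr+tv)-\varphi(y+sr)-\varphi(y+tv)+\varphi(y).$$

*Step 1: a consequence of $\Delta<0$.* Let $V$ be an open ball in $Y$ about $0$, of radius at most $1/2$. Suppose that the four points in $\Delta$ lie in $V$ and that $\Delta<0$. We have

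$$\Delta=\int_0^t\bigl[\partial_v\varphi(y+sr+\sigma v)-\partial_v\varphi(y+\sigma v)\bigr]\,d\sigma.$$

So there are points $y_0$ and $y_1=y_0+sr$ in $V$ at which the two-sided derivatives $c_i=\partial_v\varphi(y_i)$ exist and satisfy $c_1<c_0$. Put

$$c=\frac{\varphi(y_1)-\varphi(y_0)}s,\qquad v'=v-c_0w,\qquad r'=r-cw.$$

For small $|\sigma|$, the inequality $\|S(y_i)+\sigma v'\|\ge1$ is equivalent to

$$\varphi(y_i+\sigma v)\ge\varphi(y_i)+\sigma c_0.$$

For $i=0$ this holds for all small $|\sigma|$, so $\pi_{v'}(S(y_0))=0$. For $i=1$ it fails for small $\sigma>0$, so $\pi_{v'}(S(y_1))<0$ by (3). Since $S(y_1)-S(y_0)=sr'$, we conclude that

$$r'\notin\Gamma(v'). \tag{7}$$

*Step 2: $\varphi$ has derivative zero at the origin.* In the situation of Step 1, convexity gives $\varphi'(y_0;r)\le c\le\varphi'(y_1;r)$ for the one-sided directional derivatives. These derivatives are Lipschitz in the direction, with constant $L$. Hence

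$$c_0-L\|r-v\|\le c\le c_1+L\|r-v\|<c_0+L\|r-v\|,$$

and so $\|r'-v'\|\le(1+L)\|r-v\|$. Also $\|v'\|\ge|c_0|$ and $\|v'\|\ge\|v\|-|c_0|$, so $\|v'\|\ge\|v\|/2$. Thus (7) contradicts Lemma 1(b) if

$$\|r-v\|\le\frac{\eta}{2+2L}\|v\|. \tag{8}$$

Consequently $\Delta\ge0$ whenever (8) holds and the four points lie in $V$.

The function $\psi(y)=\lim_{\varepsilon\downarrow0}\varphi(\varepsilon y)/\varepsilon$ is nonnegative and sublinear on $Y$. Take $y=0$ in $\Delta\ge0$, replace $s,t$ by $\varepsilon s,\varepsilon t$, and let $\varepsilon\to0$. Under (8) this gives $\psi(sr+tv)\ge s\psi(r)+t\psi(v)$, and sublinearity turns the inequality into an equality.

It follows that $\psi$ is locally affine, and therefore affine, on every line in $Y$ which misses the origin. Being nonnegative, it is constant on each such line. Given $y\ne0$, choose $x\in Y$ independent of $y$; this is where $\dim Y\ge2$ is used. Then

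$$\psi(y)=\lim_{t\to\infty}\psi(x+ty)/t=0.$$

As $Y$ is finite dimensional and $\varphi$ is Lipschitz near $0$, we obtain $\varphi(y)=o(\|y\|)$. By convexity, the Lipschitz constant of $\varphi$ on $V$ tends to zero with the radius of $V$.

*Step 3: the inner product.* The function $\varphi$ is not affine on any ball about $0$. So for each large $n$ we can convolve it with a smooth probability density, supported in $\|y\|<1/n$, to obtain a smooth convex function $\varphi_n$ which is not affine on $\|y\|<1/n$. Choose $y_n$ in that ball at which the Hessian of $\varphi_n$ is not zero, and normalize this Hessian to have trace one in a fixed basis. A subsequence converges to a symmetric positive semidefinite form $B\ne0$.

We claim that

$$B(v,r)\ge0\qquad\text{for every stable pair }(v,r)\in Y\times Y. \tag{9}$$

By Step 2, the numbers $c_0$ and $c$ of Step 1 tend to zero uniformly as $V$ shrinks. Stability therefore excludes (7) when $V$ is small, and so $\Delta\ge0$ in such a ball $V$. For large $n$, the function $\varphi_n$ inherits this inequality near $y_n$. Dividing by $st$ and letting $s,t\to0$, we get $\partial_v\partial_r\varphi_n(y_n)\ge0$. This proves (9).

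Suppose that $B(y,y)=0$ for some $y\ne0$. Then $B(y,\cdot)=0$. For all small $q\in Y$, the pair $(y+q,y-q)$ is stable by Lemma 1(b), so (9) gives $-B(q,q)\ge0$. This would force $B=0$. Hence $B$ is an inner product.

Finally, let $z,e\in Y$ be nonzero with $z\perp e$. Apply (9) and Lemma 1(c) to $z$ and $te$, and let $\kappa\to0$. We obtain

$$B(z,z)+(1+\theta)t\,B(z,e)+\theta t^2B(e,e)\ge0\qquad(t\in\mathbb R).$$

The discriminant is therefore nonpositive, which is (6).

LEMMA 3. *If an inner product $B$ on a finite dimensional normed space $Y$ satisfies (6), then a positive multiple of $B$ defines a norm $|\cdot|_Y$ with*

$$\|y\|\le|y|_Y\le D\|y\|\qquad(y\in Y).$$

PROOF. Scale $B$ so that the maximum of $\|y\|$ on the sphere $|y|_Y=1$ equals one, and let it be attained at $a$. A norming functional for $a$ is dominated by $|\cdot|_Y$, so it must be $B(a,\cdot)$.

We may suppose $\dim Y\ge 2$. Up to sign, every point of that sphere has the form $y(t)=a\cos t+b\sin t$, where $a,b$ are $B$-orthonormal and $0\le t\le\pi/2$. The function $N(t)=\|y(t)\|$ is positive and Lipschitz, and $N(t)\ge B(a,y(t))=\cos t$.

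Where $N'$ exists, put $g=N'/N$. Homogeneity of the norm gives

$$\|y+\sigma(y'-gy)\|=N+o(\sigma),$$

so $y\perp(y'-gy)$. By (6), $|g|\le\sin\delta\sqrt{1+g^2}$, that is, $|g|\le\tan\delta$.

For $t\le\delta$ we have $N(t)\ge\cos\delta$. For $t\ge\delta$, integration of $g$ gives $N(t)\ge e^{-(t-\delta)\tan\delta}\cos\delta$. In both cases $N(t)\ge1/D$.

THEOREM 3. *Let $X$ be a strictly convex Banach space with $\dim X\ge3$ which satisfies (4) for some $\lambda,\mu>0$. Then $X$ is isomorphic to a Hilbert space, and*

$$d(X)\le D\quad\text{if }\dim X=\infty,\qquad\quad d(X)\le D^3\,\frac{1+\sin\delta}{\cos\delta}\quad\text{if }\dim X<\infty.$$

*In particular, there is an absolute constant $A$ such that every strictly convex Banach space with $\dim X\ge 3$ and property $U_k$, $k\ge2$, satisfies*

$$d(X)\le1+A/\sqrt k. \tag{10}$$

*In infinite dimension, property $U_2$ implies $d(X)<19$.*

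PROOF. Suppose that $\dim X=\infty$. Lemmas 2 and 3 supply a norm $|\cdot|_Y$ on every finite dimensional subspace $Y$ of dimension at least two. Direct these subspaces by inclusion, and take the pointwise limit of $|x|_Y$ along an ultrafilter containing the tails. The limit is a norm which satisfies the parallelogram law and lies between $\|x\|$ and $D\|x\|$.

Now suppose that $3\le\dim X<\infty$. Choose a hyperplane $Y$ through $0$ and a unit vector $w$ with $w\perp y$ for all $y\in Y$. For nonzero $y\in Y$, Lemmas 2 and 3 apply to the plane $E$ spanned by $w$ and $y$. By (6), $|tw+y|_E^2$ lies between the two numbers $(1\pm\sin\delta)(t^2|w|_E^2+|y|_E^2)$. Therefore

$$D^{-2}(1-\sin\delta)(t^2+\|y\|^2)\le\|tw+y\|^2\le D^2(1+\sin\delta)(t^2+\|y\|^2).$$

The lemmas apply to $Y$ as well. Comparing with the Euclidean norm $(t^2+|y|_Y^2)^{1/2}$, we get

$$d(X)^2\le D^6\,\frac{1+\sin\delta}{1-\sin\delta},$$

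which is the second bound.

Property $U_k$ implies (4) with $\lambda=\lceil k/2\rceil$ and $\mu=\lfloor k/2\rfloor$. For these values $\theta\le4/(k+3)\le4/5$. Thus $\delta=2\arctan\sqrt\theta$ is at most $4/\sqrt k$ and stays away from $\pi/2$. Both bounds for $d(X)$ are smooth functions of $\delta\in[0,\pi/2)$ with the value one at $\delta=0$. This proves (10).

For $k=2$ we have $\theta=3/4$, $\cos\delta=1/7$, and $D=7\exp\bigl(\sqrt{48}\arcsin\frac17\bigr)<19$.

REMARK 1. By Theorem 2, the order $1/\sqrt k$ in (10) is best possible in every dimension from three on, finite or infinite. This remains so if one requires existence, uniqueness, Lipschitz dependence and convergence of (2) with small steps for all closed convex sets. Letting $k\to\infty$ in (10), we also see that a strictly convex Banach space of dimension at least three has $U_k$ for every $k$ if and only if it is a Hilbert space.

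REMARK 2. The restriction on the dimension is necessary. Let $\dim X=2$. Every vector is then of the form $sz+tv$, for a fixed nonzero $z\perp v$, so each $\pi_v$ is linear.

Let $P$ be the closest-point map on a closed convex set. Put $y=x-Px$, $y'=x'-Px'$ and $v=Px-Px'$. If $v\ne0$, minimality along the segment from $Px'$ to $Px$ gives $\pi_v(y)\ge0\ge\pi_v(y')$. So $\pi_v(y-y')\ge0$, and (3) yields

$$\|y-y'\|\le\|y-y'+v\|=\|x-x'\|.$$

This is trivial if $v=0$, so $I-P$ is nonexpansive. Equation (1) can be written as

$$(k+1)x=u+\sum_{i=1}^k(x-P_ix), \tag{11}$$

and the contraction principle solves it uniquely for every $k$.

REMARK 3. Nearness to Hilbert space is not sufficient for uniqueness. In fact, three-dimensional $\ell_p$ fails (4) for all $\lambda,\mu>0$ and all $p\ne2$, $1<p<\infty$.

Under (4), Lemma 1(b) and homogeneity show that $\pi_v$ is Lipschitz with constant $1/(\eta\|v\|)$. A computation of the kind made in [**3**] rules this out. For $0<t<1$, put

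$$s=t^{1-p/2},\qquad y=(1,1,t),\qquad v=(1,-1-t^{p/2},s).$$

Then $y\perp v$, and implicit differentiation gives

$$\nabla\pi_v(y)=\frac{(1,\ -1-t^{p/2},\ 1/s)}{2+(1+t^{p/2})^2}.$$

Hence $\|v\|\,\|\nabla\pi_v(y)\|\ge\max(s,1/s)/6$, which is unbounded as $t\to0$.

4\. **An element with no decomposition.** We turn to existence, which distinguishes $L_p$ from $\ell_p$. The construction begins with an ellipsoid whose defining operator has no eigenvectors.

LEMMA 4. *Let $H=L_2(0,1)$, $W(t)=1+4t^{1/3}$, and*

$$K=\Bigl\{\xi\in H:\ \int_0^1W(\xi-1)^2\,dt\le1\Bigr\}.$$

*Then $K$ is closed and convex, and $|\xi|\le2$ on $K$. For every $\xi\in K$ there is a $\xi'\in K$ with $\langle\xi,\xi'-\xi\rangle>0$.*

PROOF. Only the last assertion needs proof. Suppose that $\xi\in K$ maximizes $\langle\xi,\cdot\rangle$ on $K$. Since $\int W=4$, we have $\xi\ne0$. The case of equality in the Cauchy–Schwarz inequality shows that $\int W(\xi-1)^2=1$ and that $\xi=\nu W(\xi-1)$ for some $\nu>0$. Thus $(\xi-1)(\nu W-1)=1$ almost everywhere, and

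$$\int_0^1\frac{W}{(\nu W-1)^2}\,dt=1.$$

If $\nu\le1/5$, this integral is at least $\int W=4$. If $1/5<\nu<1$, then $\nu W-1$ has a simple zero in $(0,1)$ and the integral diverges. If $\nu\ge1$, the integral is at most

$$\int_0^1\frac W{(W-1)^2}\,dt=\frac38+\frac3{16}<1.$$

Each case is a contradiction.

THEOREM 4. *Let $1<p<\infty$.*

(a) *If $p\ne2$, there are bounded closed convex sets $C_1,C_2\subset L_p(0,1)$ such that $x+P_1x+P_2x=0$ has no solution.*

(b) *In $\ell_p$, equation (1) has a solution for every $k$, every $u$, and all closed convex sets $C_1,\dots,C_k$.*

PROOF. (a) Adjoin to $H=L_2(0,1)$ an orthogonal unit vector $e$, and call the resulting Hilbert space $H'$. Let $Z=H'\times H'$, with the norm $(|y_1|^p+|y_2|^p)^{1/p}$. Independent Gaussian variables span an isometric copy of $H'$ in $L_p$ of each half of the interval, so we may regard $Z$ as a subspace of $L_p(0,1)$. Our sets will lie in $Z$, and hence so will any solution.

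Put $\tau=1/8$. Since $p\ne2$, we can choose $\rho>0$ with $\rho^{p-2}=\tau^2$. Determine $a_1,a_2\in Z$ by

$$2a_1+a_2=(\rho e,e),\qquad a_1+2a_2=(e,\rho e).$$

For a small $\varepsilon>0$, let

$$C_1=\{a_1+\varepsilon(\xi,\tau\xi):\xi\in K\},\qquad C_2=\{a_2+\varepsilon(\tau\zeta,\zeta):\zeta\in H,\ |\zeta|\le6\}.$$

Suppose that $x$ is a solution, and let $\xi,\zeta$ be the parameters of $P_1x,P_2x$. Then

$$P_1x-x=2P_1x+P_2x=\bigl(\rho e+\varepsilon(2\xi+\tau\zeta),\ e+\varepsilon(2\tau\xi+\zeta)\bigr).$$

Call this vector $(y_1,y_2)$ and put $\omega_j=|y_j|^{p-2}$. The function $c\mapsto\|c-x\|^p$ has its minimum over $C_1$ at $P_1x$. Differentiating, we find

$$\bigl\langle\omega_1(2\xi+\tau\zeta)+\tau\omega_2(2\tau\xi+\zeta),\ \xi'-\xi\bigr\rangle\ge0\qquad(\xi'\in K).$$

Equivalently,

$$\langle\xi+\beta_1\zeta,\ \xi'-\xi\rangle\ge0\quad(\xi'\in K),\qquad \beta_1=\frac{\tau(\omega_1+\omega_2)}{2(\omega_1+\tau^2\omega_2)}. \tag{12}$$

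The same computation for $C_2$, with the two coordinates interchanged, gives a number $\beta_2$ such that

$$\langle\zeta+\beta_2\xi,\ \zeta'-\zeta\rangle\ge0\qquad(|\zeta'|\le6). \tag{13}$$

As $\varepsilon\to0$, we have $\omega_1\to\tau^2$ and $\omega_2\to1$, uniformly for $|\xi|\le2$ and $|\zeta|\le6$. Hence $\beta_1$, and likewise $\beta_2$, tends uniformly to $(1+\tau^2)/(4\tau)=65/32$. We may therefore fix $\varepsilon$ in advance so that $2<\beta_1,\beta_2<3$.

By (13), $\zeta$ is the point of the ball $|\zeta'|\le6$ closest to $-\beta_2\xi$ in $H$. Since $|\beta_2\xi|\le6$, this means that $\zeta=-\beta_2\xi$. Then (12) becomes

$$(1-\beta_1\beta_2)\langle\xi,\xi'-\xi\rangle\ge0\qquad(\xi'\in K).$$

As $\beta_1\beta_2>1$, this contradicts Lemma 4.

(b) Fix a dense sequence in each $C_i$, and let $C_i^n$ be the convex hull of its first $n$ terms. The closest-point map $P_i^n$ on this compact set is continuous. Brouwer's theorem, applied on $u-\sum_iC_i^n$, gives a point $x_n$ with $x_n=u-\sum_iP_i^nx_n$.

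Put $y_{i,n}=x_n-P_i^nx_n$. As in (11),

$$(k+1)x_n=u+\sum_iy_{i,n}. \tag{14}$$

We have $\|y_{i,n}\|\le\|x_n\|+\|c_i\|$, where $c_i$ is the first point chosen in $C_i$. By (14), all these sequences are bounded. Pass to a subsequence along which $x_n\to x$ and $y_{i,n}\to y_i$ weakly, and along which the limits

$$R=\lim\|x_n-x\|,\qquad R_i=\lim\|y_{i,n}-y_i\|$$

exist. Then $x-y_i\in C_i$ and $(k+1)x=u+\sum_iy_i$.

For a weakly null sequence $z_n$ in $\ell_p$ and a fixed $z$, it is well known that $\|z+z_n\|^p-\|z_n\|^p\to\|z\|^p$ (see [**1**]). If $c$ belongs to the dense sequence in $C_i$, then $\|y_{i,n}\|\le\|x_n-c\|$ for large $n$. Passing to the limit and taking the infimum over $c$, we get

$$\|y_i\|^p+R_i^p\le\operatorname{dist}(x,C_i)^p+R^p\le\|y_i\|^p+R^p. \tag{15}$$

Thus $R_i\le R$, and (14) gives $(k+1)R\le\sum_iR_i\le kR$. So $R=0$. Now (15) shows that $\|y_i\|=\operatorname{dist}(x,C_i)$, that is, $x-y_i=P_ix$. Hence $x$ satisfies (11).

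REMARK 4. Part (a) extends to every $k\ge2$ on taking the remaining sets to be $\{0\}$. The space $Z$ satisfies $d(Z)\le2^{|1/p-1/2|}$. So existence, like uniqueness, can fail for two sets in spaces arbitrarily close to Hilbert space.

REMARK 5. Theorems 2 and 3 determine the order of the largest possible value of $d(X)-1$, but not the best constants. We also leave open the description of the spaces in which (1) is always solvable. By Theorem 4, this class contains spaces not isomorphic to Hilbert space, and it omits some which are.
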